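\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{{\bf (End of Proof)}}

\title{Bayesian Estimation with Redundant Latent Dimensions: Error-Correcting Codes and Transcendence Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\maketitle

\begin{abstract}
A hierarchical model with redundant latent dimensions can express the true factors in many ways, all with the same likelihood.
For two-layered Bayesian networks, we show that the choice made by Bayesian estimation depends on the arithmetic of the true factor probabilities.
Suppose that there are $K^*$ binary factors whose probabilities have transcendence degree $\tau$ and satisfy relations of degree at most $d$.
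With enough hidden and observable nodes, and a prior that keeps the hidden nodes active, the coefficient of $\ln n/n$ in the error of latent variable estimation is $(K^*-\tau)/2$, up to $O(\sqrt{K^*}\log(2dK^*))$.
The learned encoder has dimension $\tau$, up to a remainder of the same order.
For rational probabilities the encoder collapses into a plane, however many factors there are, and one hidden node takes part in more than a third of them.
For fair factors and one redundant node we obtain the exact coefficient $(K^*-1)/4$ when $K^*\ge3$.
When $K^*\ge6$, the posterior uses that node as a key that masks all the factors.
\newline
{\bf Keywords:} unsupervised learning, Bayesian networks, singularities, disentanglement, error-correcting codes
\end{abstract}

\section{Introduction}
Mixture models and Bayesian networks explain data by latent variables.
When the latent variable has several dimensions, one hopes that each of them will pick up one factor of the generating process.
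The number of factors is rarely known, so the model is often given more dimensions than it needs.
It is then singular: many parameters give the true distribution, and the posterior chooses among them according to the geometry of the parameter space.

This choice is governed by real log canonical thresholds \cite{Watanabe}.
They have been computed for naive Bayesian networks with a binary hidden node and for binary tree models \cite{RG,Zw}, and bounded for networks with several independent hidden nodes \cite{YW}.
In mixtures, the prior on the weights decides whether surplus components are emptied or become copies of true ones \cite{RM}.

Yamazaki developed an asymptotic theory of the accuracy of latent variable estimation \cite{Y14,Y16}, and extended it to redundant dimensions in \cite{Y}.
For a two-layered network with $K$ hidden nodes, $K^*$ true factors, $M$ observable nodes and hyperparameter $\eta_1$, that paper gives the upper bound $\min\{(K-K^*)\eta_1/2,\,2^{K-K^*-1}M\}$ for the coefficient of $\ln n/n$ in the marginal error.
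It leaves the calculation of the coefficient open.
The true parameters examined there are \emph{aligned}: $K^*$ of the nodes are the true factors, and the others are switched off or ignored.

There are many other true parameters, in which the factors are mixed across the nodes.
Such mixing is called entanglement, and it is known in continuous models that the likelihood cannot exclude it \cite{HP,Loc}.
We prove that Bayesian estimation can strictly prefer it.
Redundant nodes can correct errors in the probabilities of the other nodes, and this enlarges the set of parameters that fit the data.
Our main result measures the gain.
Up to a remainder that is sublinear in $K^*$ for relations of bounded degree, each independent algebraic relation among the true factor probabilities lowers the free energy by $\frac12\ln n$ and adds $\frac12\ln n/n$ to the error.
We also solve exactly the case of fair factors and one redundant node.

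Several earlier ideas enter the proofs.
Linear codes give resilient functions \cite{Chor} and reduce the bias of independent bits \cite{Lach}.
The exact simulation of dice by coins is studied in \cite{Feld}.
Closest in spirit is the work of Murfet and Troiani \cite{MT}, who show that error correction in a noisy Turing machine gives upper bounds on its local learning coefficient.
To our knowledge, the role of the transcendence degree is new, as is the proof that a code is globally optimal and is selected by the posterior.

Section 2 gives the models and the error function.
Section 3 defines representations of the true factors and their cost.
Section 4 states the asymptotic results, and Section 5 proves them.
Sections 6 and 7 contain a discussion and conclusions.

\section{Bayesian Estimation of a Latent Variable}
\subsection{Model Settings}
For binary vectors $z$ and $x$, put
\[
P_a(z)=\prod_i a_i^{z_i}(1-a_i)^{1-z_i},\qquad
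g(x|b)=\prod_{m=1}^M b_m^{x_m}(1-b_m)^{1-x_m}.
\]
The true model and the learning model are
\begin{align*}
q(x,y)&=\pi(y)\,g(x|b^*_y), & y&\in\{0,1\}^{K^*},\quad \pi=P_{a^*},\\
p(x,z|w)&=P_a(z)\,g(x|b_z), & z&\in\{0,1\}^{K},\quad K>K^*\ge1.
\end{align*}
All true parameters lie in $(0,1)$.
We call $b^*_y$ and $b_z$ \emph{rows}, and write $N=2^{K^*}$ and $H=2^K$.
A \emph{table} is a map $f=(f_1,\dots,f_{K^*}):\{0,1\}^K\to\{0,1\}^{K^*}$.
The $a_i$ and the entries of the free rows have independent symmetric beta priors, with hyperparameters $\eta_1$ and $\eta_2$, respectively.
We work in either of two settings.
\begin{description}
\item[(F) Full network.] All $H$ rows are free. We assume that $\eta_1\ge HM$, that $\eta_2\ge1$, and that any two true rows differ in at least $(H+N)^2$ coordinates.
\item[(T) Tied network.] There are $N$ free rows $\beta_y$, and $b_z=\beta_{f(z)}$. The table $f$ is a further independent parameter, and every table has positive prior probability. We assume that $\eta_1,\eta_2\ge1$, and that any two true rows differ in at least $4N^2$ coordinates.
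\end{description}
Setting (F) is the network of \cite{Y}, with a hyperparameter large enough to keep redundant nodes active.
Setting (T) allows uniform priors, and its conditions do not depend on $K$.

\subsection{Error Function}
Let $(X^n,Y^n)$ be $n$ independent samples from $q$.
Let $Z(X^n)$ be the marginal likelihood.
Let $Z(X^n,Y^n)$ be the marginal likelihood when the first $K^*$ hidden nodes are observed to be $Y^n$ and the others are summed out.
The Bayesian estimate of the factors is $p(Y^n|X^n)=Z(X^n,Y^n)/Z(X^n)$, and its error is
\begin{equation}
D(n)=\frac1nE\bigg[\ln\frac{q(Y^n|X^n)}{p(Y^n|X^n)}\bigg]
=\frac{F_{XY}(n)-F_X(n)}{n}. \label{eq:D}
\end{equation}
Here $F_X(n)=E\ln\{q(X^n)/Z(X^n)\}$ and $F_{XY}(n)=E\ln\{q(X^n,Y^n)/Z(X^n,Y^n)\}$ are the free energy functions.
This is the marginal error $D_{r2}$ of \cite{Y}.

Below, $\|\cdot\|$ is the $\ell_1$ norm, and constants may depend on the models but not on $n$ or $\eps$.
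A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

\section{Representations of the True Factors}
Let $\Pi_f(a)\in\R^N$ be the distribution of $f(z)$ when $z\sim P_a$.
It is multi-affine in $a$.
A \emph{representation} is a pair $(a,f)$ with $a\in[0,1]^K$ and $\Pi_f(a)=\pi$.
The joint distribution
\[
p_{a,f}(x,z)=P_a(z)\,g(x|b^*_{f(z)})
\]
then has marginal $q(x)$, so all representations fit the data equally well.
Define the \emph{cost} of a representation by
\[
\rho(a,f)=\sup\{c:\ \|\Pi_f-\pi\|^{-c}\text{ is integrable near $a$ in }\R^K\}.
\]
By resolution of singularities, the set $\{\|\Pi_f-\pi\|\le\eps\}$ has volume $\eps^{\rho(a,f)+o(1)}$ in a small ball around $a$ \cite[Chapter 7]{Watanabe}.
Let $\rho^-_K$ be the infimum of the cost over all representations, and $\rho^+_K$ the infimum over those with $a\in(0,1)^K$.
Both depend only on $a^*$ and $K$.
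They are nonincreasing in $K$, because a node can be ignored.
The aligned table $f(z)=(z_1,\dots,z_{K^*})$ has cost $K^*$, so $\rho^-_K\le\rho^+_K\le K^*$.

\begin{example}[Linear codes; cf.\ \cite{Chor,Lach}]\label{ex:code}\rm
Let the factors be fair, that is, $a^*_k=1/2$ for all $k$.
Let $f(z)=\Gamma z \bmod 2$, where $\Gamma$ generates a binary code of length $K$, dimension $K^*$ and minimum distance $\Delta$.
The nontrivial Fourier coefficients of $\Pi_f(a)$ are the products $\prod_{i:c_i=1}(1-2a_i)$, one for each nonzero codeword $c$.
Thus $\Pi_f(a)=\pi+O(\eps)$ when all $|a_i-1/2|\le\eps^{1/\Delta}$, and the cost is at most $K/\Delta$.
This bound is $K/2$ for the even-weight code, where $K=K^*+1$.
It is less than $10$ for a Gilbert--Varshamov code with $K=2K^*$, and it is $2-2^{1-K^*}$ for the simplex code, where $K=2^{K^*}-1$.
\end{example}

We describe a representation in two ways.
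Node $i$ is \emph{involved} in factor $k$ if $f_k$ differs at two configurations of positive probability that differ only at $i$.
The representation is \emph{entangled} if some node is involved in two factors.
The \emph{encoder} is the map $x\mapsto E[z|x]$ under $p_{a,f}$, and $\dim(a,f)$ is the dimension of the affine span of its values.
The aligned table has encoder dimension $K^*$.

Let $\tau$ be the transcendence degree of $\Q(a^*_1,\dots,a^*_{K^*})$ over $\Q$.

\begin{lemma}\label{lem:structure}
Every representation has the following properties.
\begin{itemize}
\item[(i)] $\tau\le\dim(a,f)\le\rho(a,f)$.
\item[(ii)] Some node is involved in at least $K^*/\rho(a,f)$ factors. In particular, $\rho(a,f)\ge1$.
\item[(iii)] If $\tau=K^*$ and the representation is entangled, then $\rho(a,f)>K^*$.
\end{itemize}
\end{lemma}
By (ii), every representation that costs less than the aligned one is entangled.

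\section{Asymptotic Analysis of the Error Function}
\subsection{Error and Cost}
We say that the posterior \emph{concentrates on} a set of representations if the following holds for every $\delta>0$.
Given $X^n$, the posterior probability that $p(\cdot,\cdot|w)$ is within $\delta$ of $p_{a,f}$ for some $(a,f)$ in the set tends to one in probability.

\begin{theorem}\label{th:reduction}
In settings (F) and (T),
\[
\frac{K^*-\rho^+_K}{2}+o(1)\le\frac{nD(n)}{\ln n}\le\frac{K^*-\rho^-_K}{2}+o(1),
\]
and the posterior concentrates on the representations of cost at most $\rho^+_K$.
\end{theorem}

\subsection{Many Redundant Dimensions}
Let $d\ge1$ be the least integer such that $a^*$ is a common zero of $K^*-\tau$ rational polynomials of degree at most $d$ whose gradients at $a^*$ are linearly independent.
It exists: choose a transcendence basis among the $a^*_k$, and clear denominators in the minimal polynomials of the other coordinates.
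The following is our main result.

\begin{theorem}\label{th:main}
For every $K$, we have $\rho^-_K\ge\max\{1,\tau\}$.
There is a number $K_0$, depending only on $a^*$, such that the following hold for $K\ge K_0$.
\begin{itemize}
\item[(i)] For every $a^*$, $\rho^+_K\le\tau+16\sqrt{K^*}\log_2(4dK^*)$.
\item[(ii)] If all $a^*_k$ are algebraic, then $\rho^+_K<7$. If they are rational, then $\rho^+_K<3$. If they are dyadic rationals, then $\rho^+_K<2$.
\item[(iii)] If all $a^*_k$ are equal, then $\rho^+_K<\lceil\log_2(K^*+1)\rceil+2$.
\end{itemize}
\end{theorem}

Lemma \ref{lem:structure} and Theorem \ref{th:reduction} translate this into statistical terms.

\begin{corollary}\label{cor:main}
Assume (F) or (T) with $K\ge K_0$, and let $B$ be any upper bound in Theorem \ref{th:main} that applies to $a^*$. Then
\[
\frac{K^*-B}{2}+o(1)\le\frac{nD(n)}{\ln n}\le\frac{K^*-\max\{1,\tau\}}{2}+o(1).
\]
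The posterior concentrates on the representations with $\tau\le\dim(a,f)\le B$ in which some node is involved in at least $K^*/B$ factors.
\end{corollary}

Thus the error counts the algebraic relations among the true probabilities, and the encoder keeps roughly one dimension for each algebraically independent probability.
For rational probabilities the strict bound $\rho^+_K<3$ gives encoder dimension at most two, and a node involved in more than $K^*/3$ factors.
By (iii), five or more identically distributed factors become entangled, whatever their common probability is.

At the other end, $\tau=K^*$, the coefficient is zero for every $K$, and by Lemma \ref{lem:structure}(iii) the posterior concentrates on representations that are not entangled.
The general positivity of the coefficient asserted in \cite[Lemma 10]{Y} therefore fails in this case.
The reason is that a strict inequality between two divergences need not give a strict inequality between the poles of their zeta functions.

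\subsection{One Redundant Dimension}
For fair factors, a single redundant node already has a large effect, and we can determine it exactly.
Let $K=K^*+1$.
A \emph{mask} is a representation with all $a_i=1/2$ and
\[
f(z)=\sigma(z_1\oplus z_K,\dots,z_{K^*}\oplus z_K),
\]
where $\sigma$ is a bijection of $\{0,1\}^{K^*}$ and $\oplus$ is addition modulo two.

\begin{theorem}\label{th:one}
Let the factors be fair, $K^*\ge3$ and $K=K^*+1$.
Then $\rho^-_K=\rho^+_K=K/2$. In settings (F) and (T),
\[
D(n)=\frac{K^*-1}{4}\,\frac{\ln n}{n}+o\bigg(\frac{\ln n}{n}\bigg).
\]
If $K^*\ge6$, the masks are the only representations of cost $K/2$, and the posterior concentrates on them.
\end{theorem}

In a mask, each hidden node is independent of the whole observation $x$, although the nodes jointly determine all the factors.
For comparison, the upper bound of \cite{Y} on this coefficient in setting (F) is $M$.

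\section{Proofs}
\subsection{Two Auxiliary Lemmas}
The first lemma gives lower bounds on the cost.
It combines standard properties of log canonical thresholds.
Let $I$ be the ideal of analytic germs at $a$ generated by the entries of $\Pi_f-\pi$.

\begin{lemma}\label{lem:monomial}
Take analytic coordinates $t_1,\dots,t_K$ centered at $a$, and give them positive weights.
Suppose that $\phi_1,\dots,\phi_s\in I$, and that the lowest-weight part of $\phi_j$ is a nonzero multiple of $\prod_{i\in S_j}t_i$.
If $c_j\ge0$ and $\sum_{j:i\in S_j}c_j\le1$ for every $i$, then $\rho(a,f)\ge\sum_jc_j$.
\end{lemma}
{\bf (Proof):}
The complex threshold of a tuple $\phi$ is the supremum of the $c$ such that $\|\phi\|^{-2c}$ is integrable in a complex neighborhood of $a$.
A log resolution of $I$ over $\R$ expresses both $\rho(a,f)$ and the complex threshold of $I$ as minima of the same numbers, one for each divisor.
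For $\rho(a,f)$, only divisors with real points above $a$ count (cf.\ \cite[Corollaries 1 and 2]{Saito}).
Hence $\rho(a,f)$ is at least the complex threshold of $I$, which is at least that of $\phi=(\phi_j)$.

Rescaling the variables and the $\phi_j$ does not change the latter threshold.
Under rescaling according to the weights, $\phi$ converges locally uniformly to the tuple $\phi^0$ of its lowest-weight parts.
The complex threshold of a locally uniform limit is at most the lower limit of the thresholds \cite[Theorem 0.2]{DK}.
It therefore suffices to treat $\phi^0$.
Near the origin $\|\phi^0\|^{\sum c_j}\ge c\prod_i|t_i|$ for some $c>0$, and $\prod_i|t_i|^{-2\theta}$ is integrable for $\theta<1$. \eop

The second lemma constructs test functions that separate rows.
Multi-affine moments are a standard tool for product mixtures; see, for example, \cite{GS}.

\begin{lemma}\label{lem:interp}
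Let $A$ and $B$ be families of points of $[0,1]^M$ with $|A|+|B|=\nu$, and let $J$ be a set of coordinates.
Suppose that every pair in $A\times B$ differs by at least $\delta$ in at least $\nu-1$ coordinates of $J$.
Then some multi-affine polynomial in the coordinates $J$ equals $1$ on $A$ and $0$ on $B$, and has coefficients bounded in terms of $\nu$ and $\delta$.
\end{lemma}
{\bf (Proof):}
If one family is empty, take a constant.
Otherwise choose $u\in A$, $v\in B$ and $m\in J$ with $|u_m-v_m|\ge\delta$, and put $\ell(b)=(b_m-v_m)/(u_m-v_m)$.
By induction there are polynomials $h_1$ for $(A,B\setminus v)$ and $h_0$ for $(A\setminus u,B)$ in the coordinates $J\setminus m$.
Then $\ell h_1+(1-\ell)h_0$ has the required values. \eop

A multi-affine polynomial $h$ satisfies $h(b)=\sum_xh(x)g(x|b)$.
In particular, Lemma \ref{lem:interp} shows that the distributions $g(\cdot|b^*_y)$ are linearly independent.

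\subsection{Proof of Lemma \ref{lem:structure}}
Let $S=\{i:0<a_i<1\}$, and consider the face of the cube on which the other coordinates are fixed.
Let $h_k$ be the polynomial that gives the probability of $f_k(z)=1$.

(i) For $i\in S$,
\[
\frac{\partial\Pi_f(a)(y)}{\partial a_i}=\pi(y)\,\frac{E[z_i|f(z)=y]-a_i}{a_i(1-a_i)}.
\]
Also $E[z|x]=\sum_yq(y|x)E[z|f(z)=y]$, and the vectors $q(\cdot|x)$ span $\R^N$.
Hence $\dim(a,f)$ is the rank of the Jacobian of $\Pi_f$ along the face.
By the implicit function theorem, the cost is at least this rank.

Choose $\tau$ algebraically independent coordinates $a^*_k$.
On the face, the corresponding $h_k$ form a polynomial map defined over $\Q$.
By the algebraic Sard theorem, its critical values lie in a proper subvariety defined over $\Q$.
The chosen coordinates therefore form a regular value, and the rank is at least $\tau$.

(ii) On the face, $h_k-a^*_k$ is a nonzero multi-affine polynomial that depends only on the nodes involved in factor $k$.
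Center the coordinates at $a$.
Give them rationally independent weights, with each weight outside $S$ larger than the sum of the weights in $S$.
The lowest-weight part of $h_k-a^*_k\in I$ is then a squarefree monomial in nodes involved in factor $k$.
If every node is involved in at most $s$ factors, Lemma \ref{lem:monomial} with $c_k=1/s$ gives $\rho(a,f)\ge K^*/s$.

(iii) Let a node be involved in factors $k\ne l$.
The covariance $\psi$ of $f_k$ and $f_l$ is an integer polynomial in $I$.
It is nonzero, because $h_kh_l$ has degree two in the shared variable while $E[f_kf_l]$ is multi-affine.
By (i), the map $h=(h_k)$ is a submersion at $a$, and its fiber over $a^*$ is locally a manifold of dimension $K-K^*$.
Arbitrarily near $a$, this fiber contains points whose coordinates have transcendence degree $K-K^*$ over $\Q(a^*)$, and hence $K$ over $\Q$.
The polynomial $\psi$ does not vanish at such points.
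Its restriction to the fiber is thus a nonzero analytic germ, whose $\eps$-sublevel set has volume $O(\eps^c)$ for some $c>0$.
It follows that $\rho(a,f)\ge K^*+c$. \eop

\subsection{Proof of Theorem \ref{th:reduction}}
We first recall how volume controls the marginal likelihood.
Let $p_w$ and $q>0$ be distributions on a finite set.
For a set $W$ of parameters, let $V_W(\eps)$ be the prior mass of $\{w\in W:\|p_w-q\|\le\eps\}$.
Let $R_W$ be the prior integral over $W$ of $\prod_{i\le n}p_w(x_i)/q(x_i)$.

\begin{lemma}\label{lem:FE}
There are random variables $T_n\ge0$ with bounded expectations and the following properties.
If $V_W(\eps)\ge\eps^{c+o(1)}$, then $R_W\ge e^{-T_n}n^{-c/2+o(1)}$.
If $V_W(\eps)=O(\eps^c)$, then $R_W=O(e^{T_n}n^{-c/2})$.
\end{lemma}
{\bf (Proof):}
Let $\hat q$ be the empirical distribution.
Then $\xi_n=n\|\hat q-q\|^2$ has bounded expectation, and the log likelihood ratio is $n\mathrm{KL}(\hat q\|q)-n\mathrm{KL}(\hat q\|p_w)$.
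Since $\mathrm{KL}\le\chi^2$, it is at least $-C(1+\xi_n)$ when $\|p_w-q\|\le n^{-1/2}$ and $n$ is large.
By Pinsker's inequality, it is always at most $C\xi_n-n\|p_w-q\|^2/4$.
Integrate these bounds and take $T_n=C(1+\xi_n)$. \eop

\begin{lemma}\label{lem:orth}
Let $M\ge h+2$.
The set of $(v_1,\dots,v_M)\in(\R^h)^M$ with $|v_m\cdot v_{m'}|\le1$ for all $m\ne m'$ has finite volume.
For $R\ge1$, its part with $\max_m|v_m|\ge R$ has volume $O(R^{h+1-M})$.
\end{lemma}
{\bf (Proof):}
We use induction on $h$, the case $h=0$ being trivial.
Suppose that $|v_1|=t\ge1$.
The other vectors have components at most $1/t$ along $v_1$.
Their orthogonal parts have inner products at most $2$ in absolute value, so by induction these parts range over a set of finite volume.
The part in question therefore has volume $O(\int_R^\infty t^{h-1}t^{1-M}dt)$.
The part with all $|v_m|\le1$ is bounded. \eop

Put $\gamma=M(H+N)/2$ in setting (F) and $\gamma=MN$ in setting (T).
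The next lemma says that the rows contribute the same factor $\eps^\gamma$ for every table.
We write $p_w$ and $q$ for the distributions of $x$, and use the notation $p_{a,f}$ for arbitrary pairs $(a,f)$.

\begin{lemma}\label{lem:volume}
The following hold for small $\eps$.
\begin{itemize}
\item[(i)] Outside a set of prior mass $O(\eps^{\gamma+K^*+1})$, each $w$ with $\|p_w-q\|\le\eps$ can be assigned a table $f$ such that
\[
\|\Pi_f(a)-\pi\|=O(\eps),\qquad\|p(\cdot,\cdot|w)-p_{a,f}\|=O(\eps^{1/4}).
\]
For every Borel set $A$, those $w$ with $a\in A$ and a given assigned table have prior mass at most $C\eps^\gamma\,\mathrm{vol}(A)$.
\item[(ii)] Let $a$ lie in a fixed compact subset of $(0,1)^K$, and let $\|\Pi_f(a)-\pi\|\le\eps$.
Given $a$, with prior probability at least $c\eps^\gamma$ we have $\sum_{f(z)=y}p(x,z|w)=q(x,y)+O(\eps)$ for all $x,y$.
\end{itemize}
\end{lemma}
{\bf (Proof):}
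(i) Consider setting (F), and put $\nu=H+N$.
Fix $\delta>0$ such that every nonzero difference $|b^*_{ym}-b^*_{y'm}|$ is at least $\nu\delta$.
Form a graph on the $\nu$ rows $b_z$ and $b^*_y$.
Two rows are joined if they differ by at least $\delta$ in at most $\nu$ coordinates.
Along a simple path, all but at most $\nu(\nu-1)$ coordinates change by less than $\nu\delta$.
Hence no component contains two true rows.

By Lemma \ref{lem:interp}, the indicator of each component is interpolated by a bounded multi-affine polynomial, which can be chosen to avoid any two prescribed coordinates.
For bounded multi-affine $h$,
\begin{equation}
\sum_zP_a(z)h(b_z)-\sum_y\pi(y)h(b^*_y)=O(\eps). \label{eq:test}
\end{equation}
Thus a component with no true row has total weight $O(\eps)$.
Under the prior, $\min_zP_a(z)=\prod_i\min\{a_i,1-a_i\}$ has finite negative moments of all orders below $\eta_1$.
Moreover, $\gamma+K^*+1\le3HM/4+K<\eta_1$.
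By Markov's inequality we may discard the parameters for which such a component exists.

Each $b_z$ now lies in the component of exactly one true row, which defines $f(z)$.
Put $u_z=b_z-b^*_{f(z)}$.
Apply (\ref{eq:test}) to the indicator of the component of $b^*_y$, multiplied by zero, one or two factors $b_m-b^*_{ym}$.
This gives $\|\Pi_f(a)-\pi\|=O(\eps)$ and
\[
\sum_{f(z)=y}P_a(z)u_{zm}=O(\eps),\qquad
\sum_{f(z)=y}P_a(z)u_{zm}u_{zm'}=O(\eps)\quad(m\ne m').
\]

Fix $a$ and $f$, and let $f^{-1}(y)$ have $h+1$ elements.
Consider the vectors $(\sqrt{P_a(z)}\,u_{zm})_{z\in f^{-1}(y)}$ for $m=1,\dots,M$.
Their components along $(\sqrt{P_a(z)})_z$ are $O(\eps)$, and their orthogonal parts $v_m\in\R^h$ have pairwise inner products $O(\eps)$.
By Lemma \ref{lem:orth}, they fill a volume $O(\eps^{M+hM/2})$.
The product over $y$ is $O(\eps^\gamma)$.
The Jacobian of the change of variables is
\[
\prod_zP_a(z)^{-M/2}=\prod_i\{a_i(1-a_i)\}^{-HM/4},
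\]
and its product with the prior density is bounded.
This proves the bound on the prior mass.

If some $|v_m|\ge\eps^{1/4}$, Lemma \ref{lem:orth} gives a further factor $O(\eps^{(M-H)/4})$.
Since $(M-H)/4\ge K^*+1$, we discard these parameters too.
The remaining ones satisfy $\sum_zP_a(z)|u_z|^2=O(\eps^{1/2})$, which gives the bound on the joint distribution.

In setting (T), use the same graph on the $2N$ rows $\beta_y$ and $b^*_y$.
By (\ref{eq:test}), the component of each true row contains a free row, and hence exactly one.
Assign the table obtained by relabeling the free rows accordingly.
The relations with zero and one factor give $\|\Pi_f(a)-\pi\|=O(\eps)$ and $\beta_y-b^*_y=O(\eps)$, and (i) follows.

(ii) In setting (F), require $|u_{zm}|\le\eps^{1/2}$ and $|\sum_{f(z)=y}P_a(z)u_{zm}|\le\eps$ for all $z,y,m$.
These rows have prior mass at least $c\eps^\gamma$, and Taylor's formula gives the claim.
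In setting (T), take the table $f$ and require $|\beta_y-b^*_y|\le\eps$. \eop

{\bf (Proof of Theorem \ref{th:reduction}):}
Suppose that the distribution of $(x,z_1,\dots,z_{K^*})$ is within $\eps$ of $q(x,y)$.
Then $\|p_w-q\|\le\eps$ and $|a_k-a^*_k|\le\eps$ for $k\le K^*$.
By Lemma \ref{lem:volume}(i), this event has prior mass $O(\eps^{\gamma+K^*})$.
Part (ii) with the aligned table gives the matching lower bound.
By Lemma \ref{lem:FE},
\[
F_{XY}(n)=\frac{\gamma+K^*}{2}\ln n+o(\ln n).
\]
By compactness and Lemma \ref{lem:volume}, the prior mass of $\{\|p_w-q\|\le\eps\}$ is $O(\eps^{\gamma+c})$ for every $c<\rho^-_K$, and is at least $\eps^{\gamma+\rho^+_K+o(1)}$.
Lemma \ref{lem:FE} and (\ref{eq:D}) give the bounds on $D(n)$.

Let $W$ be the set of $w$ whose joint distribution is at distance at least $\delta$ from every representation of cost at most $\rho^+_K$.
Let $\eps$ be small, and let $w\in W$ be assigned the table $f$.
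Then its coordinate $a$ is at least a fixed positive distance from all $a'$ for which $(a',f)$ is such a representation.
These $a$ form a compact set, on which $\|\Pi_f-\pi\|^{-c}$ is integrable for some $c\in(\rho^+_K,K^*+1]$.
Hence $V_W(\eps)=O(\eps^{\gamma+c})$.
By Lemma \ref{lem:FE}, the posterior probability of $W$ is at most $e^{2T_n}n^{-(c-\rho^+_K)/2+o(1)}$, which tends to zero in probability. \eop

\subsection{Proof of Theorem \ref{th:main}}
The lower bound follows from Lemma \ref{lem:structure}, so it remains to construct representations.
A \emph{family of exponent $\theta$} is a family of sets $E_\eps\subset\R^m$ that shrink to a point as $\eps\to0$ and have volume at least $c\eps^\theta$.
If $\Pi_f=\pi+O(\eps)$ on such a family, the cost at its limit point is at most $\theta$.
We first show that, at a bounded extra cost, $\Pi_f$ may be replaced by any multi-affine map with rational coefficients.

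\begin{lemma}\label{lem:realize}
Let $G:\R^m\to\R^N$ be multi-affine, where $m\ge0$.
\begin{itemize}
\item[(i)] If $G$ has dyadic rational coefficients and $G=\pi+O(\eps)$ on a family of exponent $\theta$, then $\rho^+_K<\theta+2$ for all large $K$.
\item[(ii)] If $G$ has rational coefficients and $uG=\pi+O(\eps)$ on a family of exponent $\theta$, where $u$ is a scalar function continuous near the limit point, then $\rho^+_K<\theta+3$ for all large $K$.
\end{itemize}
\end{lemma}
{\bf (Proof):}
(i) Replace the last entry of $G$ by one minus the sum of the others; this preserves the hypothesis.
Choose a box with dyadic corners that contains the limit point in its interior, and on which all entries of $G$ are positive.
Let $a\in[0,1]^m$ be the affine coordinates on the box, and let $G_v$ be the value of $G$ at the corner $v\in\{0,1\}^m$.
Then $G=\sum_vP_a(v)G_v$.

For some $l\ge1$, each $G_v$ is a probability vector with entries in $2^{-l}\mathbb Z$.
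Hence there is a map $h$ such that $h(v,\omega)$ has distribution $G_v$ when $\omega$ is uniform on $\{0,1\}^l$.
Use $m$ hidden nodes for $v$, and produce $\omega$ from $2^l-1$ further nodes by the simplex code of Example \ref{ex:code}.
The distribution of $\omega$ is uniform up to $O(\eps)$ on a family of exponent $2-2^{1-l}$.
The resulting table has cost less than $\theta+2$ at an interior point.

(ii) Let $Q$ be a common denominator of the coefficients.
Apply (i) to $t_0QG(t)$, where $t_0$ is a new variable subject to $|t_0-u(t)/Q|\le\eps$. \eop

{\bf (Proof of parts (ii) and (iii)):}
For rational or dyadic $a^*$, take $m=0$ and $G=\pi$.
If all $a^*_k$ equal $s$, take variables $t_i$ within $\eps$ of $s^{2^i}$ for $0\le i<\lceil\log_2(K^*+1)\rceil$.
Each power $s^j$ with $j\le K^*$ is then a squarefree monomial in the $t_i$, up to $O(\eps)$.
The entries of $\pi$ are integer combinations of these powers, so Lemma \ref{lem:realize}(i) proves (iii).

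Now let $\mathbb F=\Q(a^*)$ be a number field, with complex embeddings $\sigma_1,\dots,\sigma_e$.
Let $m\ge\max\{e,4\}$ be a power of two, and put $k=m/4$.
For a multi-affine polynomial $G$ and $t\in\mathbb C^m$, let $J_tG$ be the list of derivatives $(\prod_{i\in S}\partial_i)G(t)$ with $|S|<k$.
Consider the linear map
\begin{equation}
G\mapsto(J_{t_1}G,\dots,J_{t_e}G). \label{eq:jets}
\end{equation}
At a vertex $t\in\{0,1\}^m$, the list $J_tG$ is an invertible linear function of the values of $G$ on the Hamming ball of radius $k-1$ around $t$.
The Hadamard code supplies $e$ vertices at mutual distance $m/2$.
Their balls are disjoint, and a multi-affine polynomial can take arbitrary values on the vertices.
So (\ref{eq:jets}) is surjective for these points, and hence on a nonempty Zariski open set of tuples $(t_1,\dots,t_e)$.

The tuples $(\sigma_1\xi,\dots,\sigma_e\xi)$ with $\xi\in\mathbb F^m$ are Zariski dense, since they form the image of $\Q^{me}$ under an invertible complex linear map.
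Choose $\xi$ whose tuple lies in the open set.
The $\Q$-linear map $J_\xi$ from rational multi-affine polynomials to lists over $\mathbb F$ has complexification (\ref{eq:jets}), so it is surjective.
We can therefore prescribe the value $\pi(y)$ and make all other derivatives in the list vanish.
This gives a rational multi-affine map with $G(t)=\pi+O(|t-\xi|^k)$.
The balls of radius $\eps^{1/k}$ around $\xi\in\R^m$ have exponent $m/k=4$, and Lemma \ref{lem:realize}(ii) gives $\rho^+_K<7$. \eop

For part (i) we must evaluate polynomials in transcendental parameters.
A multi-affine map can use each variable only once, and an exact copy of a variable costs one.
The next lemma uses rough copies instead, and corrects all of them with a small number of exact Reed--Solomon checks.
Its spanning argument is a block version of a known fact on products of the linear forms of a code \cite{Toh}.

\begin{lemma}\label{lem:multi}
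Let $\Phi:\R^{K^*}\to\R^N$ be a polynomial map with rational coefficients and degree less than $2^l$ in each variable, where $l\ge1$.
There are analytic coordinates $(s,e)$ on the positive orthant of $\R^{4lK^*}$, with $s\in(0,\infty)^{K^*}$, and a rational multi-affine map $G$ on $\R^{4lK^*}$ with the following property.
For $e$ in a family of exponent $8l\sqrt{K^*}$ shrinking to $0$, we have $G=\Phi(s)+O(\eps)$, locally uniformly in $s$.
\end{lemma}
{\bf (Proof):}
We use one block of $4l$ variables for each $s_j$.
For $0\le i<l$, the block has variables $A_i,B_i$ of weight $2^i$ and $C_i,C'_i$ of weight $-2^i$.
Fix an integer $0\le\alpha<2^l$.
Its binary expansion gives a squarefree monomial of weight $\alpha$ in the $A_i$.
We obtain other squarefree monomials of weight $\alpha$ by multiplying it by any one of
\[
B_iC_i,\qquad B_iC'_i,\qquad B_{i+1}C_iC'_i\quad(i<l-1).
\]
We may also multiply it by $A_iC_i$ if the $i$th digit is $0$, or by $B_i/A_i$ if it is $1$.
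Any weighting that gives weight zero to all these multipliers is proportional to the given one.
Hence the exponent vectors of the squarefree monomials of weight $\alpha$ affinely span the hyperplane of weight $\alpha$.

In block $j$ put $A_0=s_j$, and write each other variable as $s_j^{\text{weight}}$ times the exponential of a new coordinate.
The new coordinates form a vector $e_j\in\R^{4l-1}$.
The squarefree monomials of weight $\alpha$ become $s_j^\alpha\exp(v\cdot e_j)$, where the integer vectors $v$ affinely span $\R^{4l-1}$.
Their rational combinations are thus functions $s_j^\alpha\psi(e_j)$, and the first-order Taylor polynomial of $\psi$ can be any rational affine function.

Fix an exponent vector $\alpha$ of $\Phi$.
Let $\mathcal V$ be the $\Q$-vector space of functions $\psi(e)$ for which $s^\alpha\psi(e)$ is rational and multi-affine in the original variables.
Multiplying across blocks, we see that $\mathcal V$ contains a function
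\begin{equation}
\ell_1(e_{j_1})\cdots\ell_h(e_{j_h})+O(|e|^{h+1}) \label{eq:products}
\end{equation}
for any $h\ge0$, any distinct blocks $j_1,\dots,j_h$, and any rational linear forms $\ell_1,\dots,\ell_h$.

Put $k=\lfloor\sqrt{K^*}\rfloor$ and
\[
\mathcal E=\Big\{e:\ \sum_{j=1}^{K^*}j^ie_j=0\ \text{ for }0\le i<k\Big\}.
\]
By the Vandermonde determinant, on $\mathcal E$ any set of at most $k$ blocks is a rational linear function of the other blocks.
Take a product of $h\le k$ rational linear forms on $\mathcal E$.
Expand it one factor at a time, and in each term write the next factor using only blocks that have not yet occurred.
This expresses it as a combination of the leading terms in (\ref{eq:products}).
Start from an element of $\mathcal V$ with constant term $1$, and cancel its terms of degrees $1,\dots,k$ on $\mathcal E$ in turn.
We obtain $\psi_\alpha\in\mathcal V$ with $\psi_\alpha=1+O(|e|^{k+1})$ on $\mathcal E$.

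Define $G$ by replacing each monomial $s^\alpha$ of $\Phi$ by $s^\alpha\psi_\alpha(e)$.
Then $G=\Phi(s)+O(\eps)$ when $|e|\le\eps^{1/(k+1)}$ and $\mathrm{dist}(e,\mathcal E)\le\eps$.
The volume of this set is at least $c\eps^\theta$, where $\theta=(4l-1)\{k+K^*/(k+1)\}\le8l\sqrt{K^*}$. \eop

{\bf (Proof of part (i)):}
Put $R=K^*-\tau$. If $R=0$, the aligned table suffices, so let $R\ge1$.
Let $\chi=(\chi_1,\dots,\chi_R)$ be the polynomials in the definition of $d$.
Split the coordinates as $s=(s',s'')\in\R^R\times\R^\tau$ so that $J=\det(\partial\chi/\partial s')$ is nonzero at $a^*$.
Then $(\chi,s'')$ is a local coordinate system near $a^*$.
Let $\partial_\chi$ denote differentiation in this system, and regard $P_s$ as a vector in $\R^N$.
Define
\[
T(s)=\sum_{|\beta|<R}\frac{(-\chi(s))^\beta}{\beta!}\,\partial_\chi^\beta P_s .
\]
By Taylor's formula, $T(s)=P_{\bar s}+O(|\chi(s)|^R)$, where $\bar s$ is the point with coordinates $(0,s'')$.
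Thus $T=\pi+O(\eps)$ when $s''$ is within $\eps$ of its value at $a^*$ and $|\chi(s)|\le\eps^{1/R}$.
This is a family of exponent $\tau+1$.

By Cramer's rule, $\partial/\partial\chi_i$ is $J^{-1}$ times a polynomial vector field of degree at most $Rd$.
By induction, $J^{2|\beta|}\partial^\beta_\chi P_s$ is a polynomial with rational coefficients and degree at most $K^*+2|\beta|Rd$.
Hence $\Phi=J^{2R}T$ is a polynomial map with rational coefficients and degree at most $K^*+2R^2d+Rd\le4d(K^*)^2$.
Apply Lemma \ref{lem:multi} with $l=\lfloor\log_2(8d(K^*)^2)\rfloor$, and then Lemma \ref{lem:realize}(ii) with $u=J^{-2R}$.
For large $K$ we obtain
\[
\rho^+_K<\tau+4+8l\sqrt{K^*}\le\tau+16\sqrt{K^*}\log_2(4dK^*).
\]
\eop

\subsection{Proof of Theorem \ref{th:one}}
A mask has cost at most $K/2$ by Example \ref{ex:code}.
By Theorem \ref{th:reduction}, it suffices to show that every representation has cost $\rho\ge K/2$, and that for $K\ge7$ equality forces a mask.
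Call the sets $f^{-1}(y)$ \emph{classes}.
Each class has probability $2^{1-K}$, and the average size of a class is two.

If $a$ is on the boundary of the cube, then $f$ is a bijection on the support of $P_a$, which must be a facet.
The encoder has dimension $K-1$, so $\rho\ge K-1>K/2$.
From now on let $a$ be interior.

Put $\tilde z=z-a$, and take the changes $\theta_i$ in the log odds as coordinates.
With expectations under $P_a$, the ideal $I$ is generated by
\[
\phi_y(\theta)=E[e^{\theta\cdot\tilde z}|f(z)=y]-E[e^{\theta\cdot\tilde z}]
=L_y(\theta)+\tfrac12Q_y(\theta)+O(|\theta|^3),
\]
where
\[
L_y=E[\theta\cdot\tilde z|f(z)=y],\qquad
Q_y=E[(\theta\cdot\tilde z)^2|f(z)=y]-V,\qquad V=E[(\theta\cdot\tilde z)^2].
\]
Let $r$ be the rank of the $L_y$, and let $\mathcal T$ be their common kernel, of dimension $\kappa=K-r$.
We have $\rho\ge r$.
If $\kappa\le2$, this gives $\rho\ge K-2\ge K/2$, so assume that $\kappa\ge3$.

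For a class $\{z,z'\}$, the equation $L_y=0$ expresses $\theta\cdot\tilde z'$ through $\theta\cdot\tilde z$. It follows that
\begin{equation}
Q_y=\frac{P_a(z)}{P_a(z')}(\theta\cdot\tilde z)^2-V\qquad\text{on }\mathcal T. \label{eq:pair}
\end{equation}

\begin{lemma}\label{lem:span}
On $\mathcal T$, the span of the $Q_y$ contains $\theta_i\theta_j$ for all $i\ne j$.
\end{lemma}
{\bf (Proof):}
First suppose that no class is a singleton.
Then all classes are pairs, so the largest and the smallest value of $P_a$ add up to at most $2^{1-K}$.
With $u_i=|2a_i-1|$, this reads
\[
\prod_i(1+u_i)+\prod_i(1-u_i)\le2 .
\]
Expanding the products shows that at most one $u_i$ is nonzero.
We may assume that nodes $2,\dots,K$ are fair.
On the facet $z_1=1$ the probability $P_a(z)$ is constant, and so is the ratio in (\ref{eq:pair}).
There $\tilde z=(1-a_1,\pm\frac12,\dots,\pm\frac12)$.
Averaging (\ref{eq:pair}) against one sign, or against a product of two signs, gives a nonzero multiple of $\theta_1\theta_i$ or of $\theta_i\theta_j$.

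Now suppose that there is a singleton, and let $s$ be the number of unfair nodes; necessarily $s\ge1$.
The singletons are exactly the $2^{K-s}$ most probable configurations.
Their vectors $\tilde z$ span a space of dimension $K-s+1$, which is orthogonal to $\mathcal T$.
Thus $s\ge\kappa+1\ge4$.
Since the average class size is two, the classes $A$ with $|A|\ge3$ satisfy $\sum_A(|A|-2)=2^{K-s}$.
They therefore contain at most $3\cdot2^{K-s}<2^K/4$ configurations.

For a singleton we have $\theta\cdot\tilde z=0$ and $Q_y=-V$ on $\mathcal T$.
Together with (\ref{eq:pair}), this shows that the span contains $(\theta\cdot\tilde z)^2$ for more than three quarters of all $z$.
Let $\Lambda$ be a linear functional on the quadratic forms on $\mathcal T$ that vanishes on the span.
Then $z\mapsto\Lambda((\theta\cdot\tilde z)^2)$ is a polynomial of degree at most two.
Such a polynomial either vanishes on the whole cube or is nonzero on at least a quarter of it, as one sees by fixing the variables outside a top-degree monomial of its multi-affine form.
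Hence it vanishes on the cube, and its coefficient $2\Lambda(\theta_i\theta_j)$ of $z_iz_j$ is zero. \eop

{\bf (Proof of Theorem \ref{th:one}):}
Renumber the nodes so that $\theta_1,\dots,\theta_\kappa$ are coordinates on $\mathcal T$.
Complete them to a coordinate system with $r$ independent forms $\ell_1,\dots,\ell_r$ among the $L_y$.
Requiring a combination $\sum_yc_y\phi_y$ to have no linear part imposes $r$ conditions on $(c_y)$.
By Lemma \ref{lem:span}, the quadratic parts on $\mathcal T$ of these combinations include a subspace of
$\mathrm{span}\{\theta_i\theta_j:i<j\le\kappa\}$ of dimension at least $\binom\kappa2-r$.

Give each $\ell_i$ the weight $3/2$, and give $\theta_1,\dots,\theta_\kappa$ rationally independent weights in $(1,1.1)$.
Every monomial of degree at least two that is not quadratic in $\theta_1,\dots,\theta_\kappa$ alone has weight above $2.5$.
By Gaussian elimination, $I$ therefore contains elements whose lowest-weight parts are $\ell_1,\dots,\ell_r$ and at least $\binom\kappa2-r$ distinct monomials $\theta_i\theta_j$ with $i<j$.
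Apply Lemma \ref{lem:monomial}, with coefficient $1$ for the former and $1/(\kappa-1)$ for the latter:
\begin{equation}
\rho\ge r+\frac{\binom\kappa2-r}{\kappa-1}
=\frac K2+r\bigg(\frac12-\frac1{\kappa-1}\bigg)\ge\frac K2. \label{eq:final}
\end{equation}

Finally, let $K\ge7$ and $\rho=K/2$.
From $r\le\rho$ we get $\kappa\ge4$, and (\ref{eq:final}) forces $r=0$.
Every class then has conditional mean $a$, which is an interior point.
Hence there are no singletons, and every class is a pair of complementary configurations.
As in Lemma \ref{lem:span}, at most one node is unfair.
The conditional mean of a fair node is $1/2$, so the two members of each class have equal probability.
Thus $P_a$ is uniform, and $(a,f)$ is a mask. \eop

\section{Discussion}
\subsection{Symmetry and Entanglement}
The symmetries examined in \cite{Y} permute the nodes and their values.
They preserve the cost and the encoder dimension, so they cannot turn the representations found here into aligned ones.
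Our statements concern a single parameter drawn from the posterior, and do not come from averaging over switched labels.
Relabeling the true classes does not remove the entanglement either, because the proof of Lemma \ref{lem:structure}(ii) applies to any $K^*$ nonconstant binary functions of $y$.

The preference has a simple reading in Theorem \ref{th:one}.
The aligned table must fix $K^*$ probabilities to within $n^{-1/2}$.
A mask must fix $K^*+1$ probabilities, but only to within $n^{-1/4}$.
The ratio of the two volumes is $n^{(K^*-1)/4}$, and its logarithm is the leading term of $nD(n)$.

\subsection{Scope of the Results}
The true parameters with $\tau<K^*$ have Lebesgue measure zero.
They nevertheless include balanced factorial designs, identically distributed features, and every simulation with rational probabilities.
By contiguity, the statements on the posterior remain true if the generating probabilities are perturbed by $O(n^{-1/2})$.

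The results are asymptotic in $n$ for a fixed model.
In setting (F), the required $M$ and $\eta_1$ grow exponentially with $K$.
We make no claim there for small $\eta_1$, where switching off a redundant node competes with using it.
Setting (T) shows that the effect also occurs with uniform priors and with $M$ independent of $K$.
The general bound in Theorem \ref{th:main}(i) is informative only for large $K^*$, whereas parts (ii) and (iii) already apply to a few factors.

\section{Conclusions}
When redundant latent dimensions stay active, the accuracy of Bayesian latent variable estimation is governed by the algebraic relations among the true factor probabilities.
The posterior exploits these relations to lower the free energy, and in doing so it entangles the factors and collapses the encoder.

Two questions remain.
First, with many redundant nodes we have shown that the selected representations cost no more than our codes, but we have not classified them.
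For fair factors, the limiting cost lies between $1$ and $2-2^{1-K^*}$.
The bound for resilient functions in \cite{BGS} suggests that the upper value is exact.
Second, we do not know the optimal remainder in Theorem \ref{th:main}(i), or whether it must depend on $d$ when $\tau>0$.

\begin{thebibliography}{99}
\bibitem{BGS} J.~Bierbrauer, K.~Gopalakrishnan and D.~R. Stinson. Orthogonal arrays, resilient functions, error-correcting codes, and linear programming bounds. \emph{SIAM J. Discrete Math.}, 9, 1996.
\bibitem{Chor} B.~Chor, O.~Goldreich, J.~H{\aa}stad, J.~Friedman, S.~Rudich and R.~Smolensky. The bit extraction problem or $t$-resilient functions. In \emph{Proc. FOCS}, 1985.
\bibitem{DK} J.-P. Demailly and J.~Koll\'ar. Semi-continuity of complex singularity exponents and K\"ahler--Einstein metrics on Fano orbifolds. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 34, 2001.
\bibitem{Feld} D.~Feldman, R.~Impagliazzo, M.~Naor, N.~Nisan, S.~Rudich and A.~Shamir. On dice and coins: models of computation for random generation. \emph{Information and Computation}, 104, 1993.
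\bibitem{GS} S.~L. Gordon and L.~J. Schulman. Hadamard extensions and the identification of mixtures of product distributions. \emph{IEEE Trans. Inform. Theory}, 68, 2022.
\bibitem{HP} A.~Hyv\"arinen and P.~Pajunen. Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks}, 12, 1999.
\bibitem{Lach} P.~Lacharme. Post-processing functions for a biased physical random number generator. In \emph{Fast Software Encryption}, 2008.
\bibitem{Loc} F.~Locatello, S.~Bauer, M.~Lucic, G.~R\"atsch, S.~Gelly, B.~Sch\"olkopf and O.~Bachem. Challenging common assumptions in the unsupervised learning of disentangled representations. In \emph{Proc. ICML}, 2019.
\bibitem{MT} D.~Murfet and W.~Troiani. Programs as singularities. arXiv:2504.08075.
\bibitem{RM} J.~Rousseau and K.~Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. Roy. Statist. Soc. B}, 73, 2011.
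\bibitem{RG} D.~Rusakov and D.~Geiger. Asymptotic model selection for naive Bayesian networks. \emph{J. Mach. Learn. Res.}, 6, 2005.
\bibitem{Saito} M.~Saito. On real log canonical thresholds. arXiv:0707.2308.
\bibitem{Toh} \c{S}.~O. Toh\u{a}neanu. On the De Boer--Pellikaan method for computing minimum distance. \emph{J. Symbolic Comput.}, 45, 2010.
\bibitem{Watanabe} S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem{Y14} K.~Yamazaki. Asymptotic accuracy of distribution-based estimation for latent variables. arXiv:1204.2069.
\bibitem{Y16} K.~Yamazaki. Asymptotic accuracy of Bayes estimation for latent variables with redundancy. arXiv:1205.3234.
\bibitem{Y} K.~Yamazaki. Bayesian estimation of multidimensional latent variables and its asymptotic accuracy. arXiv:1510.01003.
\bibitem{YW} K.~Yamazaki and S.~Watanabe. Stochastic complexity of Bayesian networks. In \emph{Proc. UAI}, 2003.
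\bibitem{Zw} P.~Zwiernik. An asymptotic behaviour of the marginal likelihood for general Markov models. \emph{J. Mach. Learn. Res.}, 12, 2011.
\end{thebibliography}
\end{document}
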